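\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\e}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The critical frequency and asymptotically optimal predictors for signals with a spectrum gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper finds the asymptotics of the minimax prediction error, at a fixed horizon $T$, for continuous time signals without spectrum in $(-\Om,\Om)$. The error is governed by a critical frequency $M$. We have $M=\sqrt{d\Om/T}$ for transfer functions that are polynomials of degree $d$ in $1/\om$. For prediction from a window of noisy observations, $M$ is given by an elliptic integral. If the spectral tails are bounded by an envelope with a finite logarithmic integral, the error is asymptotic to the value of the envelope at $(1+o(1))M$ as $M\to\infty$. Explicit linear predictors attain this accuracy, and nonlinear ones cannot improve it. Predictability is also extended to all bounded uniformly continuous signals with the gap.
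\end{abstract}

\section{Introduction}

This paper concerns the accuracy of pathwise prediction for high-frequency signals, that is, for signals whose spectrum avoids an interval $(-\Om,\Om)$ and may be unbounded. The past of such a signal determines its future. A predictor, however, has a limited complexity, a limited memory, or inexact data. We ask what these limitations cost.

For a bounded frequency range, precise answers are known. The prediction error of a stationary sequence with a spectral gap decays exponentially \cite{R}. So does the error of extrapolation of an oversampled band-limited signal \cite{La}, and Huang and Zhang \cite{HZ} recently found its exact order. Macke, S\'egard and Wielonsky \cite{MSW} studied the out-of-band gain that a causal system needs in order to advance a given pulse.

For high-frequency signals in continuous time, the results known to us are qualitative. Dokuchaev constructed predictors for anticausal convolutions of signals with a gap \cite{D08} or with a single point spectrum degeneracy \cite{D21}, including non-decaying signals \cite{D24}. The closest work is \cite{D22}. Its main theorem says that $x(t+T)$ itself can be predicted with any accuracy if the Fourier transform of $x$ is integrable and has a gap, uniformly over classes with uniformly small spectral tails. The transfer functions there are polynomials in $1/\om$ approximating a damped version of $e^{i\om T}$. They come from the Stone--Weierstrass theorem, with no bound on the degree, and they use the whole noise-free past.

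The present paper replaces that theorem by matching upper and lower bounds. We show that degree $d$ allows prediction of the frequencies below $\sqrt{d\Om/T}$, and asymptotically of no higher ones. We solve the same problem for arbitrary predictors that observe a window of length $L$ with errors at most $\delta$. The critical frequency is then $\frac{\Om}{2}\sqrt{L/T}$ if $\delta\le e^{-L\Om/2}$, and it is $\sqrt{2\Om\log(1/\delta)/(\pi T)}$ if $L=\infty$. One formula covers these cases and all the intermediate ones. Finally, we remove the assumption that the spectrum is integrable, and we find the exact asymptotic constant for signals with a bounded derivative of a given order.

Several tools are borrowed. Damping the exponential is the idea of \cite{D22}. Our predictors use Hermite's interpolation formula, in which the pole of the Cauchy kernel is cancelled by a suitable numerator; such cancellations also appear in \cite{D21,D24,HZ}. Gaussian multipliers are familiar from sampling theory \cite{Q}. Building an entire function by rounding its zero counting function is a classical method \cite[Chapter X]{K}, and the reduction to signals with zero data is standard in optimal recovery \cite{MR}.

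Section \ref{secDef} describes the observation schemes. The theorems are stated in Section \ref{secM}, their practical consequences are discussed in Section \ref{secD}, and the proofs are collected in Section \ref{secP}.

\section{Problem setting and definitions}\label{secDef}

The numbers $T>0$ and $\Om>0$ are fixed throughout. We put $E=\{\om\in\R:|\om|\ge\Om\}$ and write $\|\cdot\|$ for the supremum norm on $\R$. The Fourier transform of $x$ is $X(\om)=\int e^{-i\om t}x(t)\,dt$, understood as a distribution when necessary.

Let $\cB_\Om$ consist of the bounded continuous signals $x:\R\to\R$ with $X$ supported in $E$. The class of \cite{D22} is $\cX_\Om=\{x\in\cB_\Om:X\in L_1(\R)\}$.

If $k\in L_1(\R)$ and $x\in\cB_\Om$, then $k*x$ depends only on the restriction $H$ to $E$ of the Fourier transform of $k$. Indeed, if $H=0$, then $k*x(\lambda\,\cdot)=0$ for $\lambda>1$, and we can let $\lambda\downarrow1$. We call $H$ the transfer function. Every $H$ in the Sobolev space $W_2^1(E)$ is a transfer function, since it can be extended linearly across the gap to an element of $W_2^1(\R)$. The Cauchy--Schwarz inequality and Plancherel's theorem then give
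\begin{equation}\label{mult}
\|k*x\|\le C_\Om\|H\|_{W_2^1(E)}\|x\|,\qquad x\in\cB_\Om .
\end{equation}

Let $h_k$ be the filter with the transfer function $(i\om)^{-k}$, $k\ge1$. It is causal. To see this, note that $h_{k+1}(x)$ is a bounded $(k+1)$-fold antiderivative of $x$. Its past is therefore determined by the past of $x$ up to a constant, and $h_k(x)$ is its derivative.

\begin{definition}
We consider two observation schemes.
\begin{itemize}
\item[(I)] An integer $d\ge1$ is given. The data at time $t$ are $h_1(x)(t),\dots,h_d(x)(t)$.
\item[(II)] Numbers $L,N\in(0,\infty]$ are given, not both infinite, and $\delta=e^{-N}$. The data at time $t$ are the values $(x+n)(t-s)$, $0\le s\le L$, where the noise $n$ is an unknown measurable function with $|n|\le\delta$.
\end{itemize}
A predictor is any real function of the data; its output is denoted by $\widehat y(t)$. The minimax error for a class $\cU\subset\cB_\Om$ is
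\[
\cE(\cU)=\inf_{\rm predictors}\ \sup_{x\in\cU,\ n,\ t}|x(t+T)-\widehat y(t)|.
\]
\end{definition}

The linear predictors in scheme (I) have the transfer functions $\sum_{k=1}^da_k(i\om)^{-k}$ used in \cite{D22}.

\begin{definition}
A signal $x\in\cB_\Om$ is invisible if it can produce zero data at time $0$. This means that $h_1(x)(0)=\dots=h_d(x)(0)=0$ in scheme (I), and that $|x|\le\delta$ on $[-L,0]$ in scheme (II).
\end{definition}

If $\cU$ is bounded, convex, symmetric and shift invariant, then
\begin{equation}\label{inv}
\cE(\cU)=\sup\{x(T):\ x\in\cU\ \text{is invisible}\};
\end{equation}
cf.\ \cite{MR}. The lower bound holds because invisible signals $x$ and $-x$ can produce the same data. For the upper bound, predict the midpoint of the range of values compatible with the data, and note that half the difference of two compatible signals is invisible.

\section{The main result}\label{secM}

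For $0\le\kappa\le1$, let
\[
J(\kappa)=\kappa^2\int_0^{\pi/2}\frac{\cos^2\alpha\,d\alpha}{\sqrt{1-\kappa^2\sin^2\alpha}}.
\]
The ratio $J(\kappa)/\kappa^2$ increases continuously from $\pi/4$ to $1$. In scheme (I), put $\Lambda=d\Om$. In scheme (II) with $L<\infty$, put
\begin{equation}\label{Lam}
\Lambda=\Lambda(L,N)=\frac{L\Om^2\kappa^2}{4},\qquad\text{where}\quad J(\kappa)=\min\Big(1,\frac{2N}{L\Om}\Big).
\end{equation}
For $L=\infty$ we use the limiting value $\Lambda=2\Om N/\pi$. The function $\Lambda(L,N)$ is homogeneous of degree one, and
\begin{equation}\label{size}
\frac{\Om}{2}\min\Big(N,\frac{L\Om}{2}\Big)\le\Lambda(L,N)\le\frac{2\Om}{\pi}\min\Big(N,\frac{L\Om}{2}\Big).
\end{equation}
In both schemes, the \emph{critical frequency} is
\[
M=\sqrt{\Lambda/T}.
\]
Below, $c$ and $C$ are positive constants that may change from line to line. These constants, the meaning of ``large $M$'', and the terms $o(\cdot)$ as $M\to\infty$ may depend on $T$, $\Om$ and the other fixed objects. They are uniform in $d$, $L$, $N$ and the signal.

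Let $\rho:[0,\infty)\to(0,1]$ be non-increasing, with $\rho(m)\to0$ as $m\to\infty$ and
\begin{equation}\label{logint}
\int_1^\infty\frac{|\log\rho(m)|}{m^2}\,dm<\infty .
\end{equation}
Define
\[
\cU_\rho=\Big\{x\in\cX_\Om:\ \frac1{2\pi}\int_{|\om|\ge m}|X(\om)|\,d\om\le\rho(m)\ \text{ for all }m\ge0\Big\}.
\]

\begin{theorem}\label{ThM}
Let $\rho$ be as above and let $0<\theta<1$. In both schemes, for large $M$,
\[
(1-e^{-cM})\,\rho(M/\theta)\le\cE(\cU_\rho)\le(1+e^{-cM})\,\rho(\theta M).
\]
The upper bound is achieved by a linear predictor that does not depend on $\rho$.
\end{theorem}

Every class with $\|X\|_{L_1}\le1$ and uniformly vanishing tails lies in some $\cU_\rho$: take for $\rho(m)$ the larger of $1/(1+m)$ and the supremum of the tails. This applies also to a single normalized signal from $\cX_\Om$. Hence Theorem \ref{ThM} contains both parts of \cite[Theorem 1]{D22}. Letting $\theta\uparrow1$, we obtain exact asymptotics.

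\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] If $\rho(m)=\min(1,m^{-s})$ with $s>0$, then $\cE(\cU_\rho)\sim M^{-s}$ as $M\to\infty$. In particular, the error is asymptotic to
\[
\Big(\frac{T}{d\Om}\Big)^{s/2},\qquad
\Big(\frac{4T}{L\Om^2}\Big)^{s/2},\qquad
\Big(\frac{\pi T}{2\Om\log(1/\delta)}\Big)^{s/2}
\]
in scheme (I), in scheme (II) with $\delta\le e^{-L\Om/2}$, and in scheme (II) with $L=\infty$, respectively.
\item[(ii)] If $\rho(m)=\exp(-m^\alpha)$ with $0<\alpha<1$, then $\log\cE(\cU_\rho)\sim-M^\alpha$.
\end{itemize}
\end{corollary}

\subsection{A family of interpolating predictors}\label{secF}

Let $\Phi$ be the set of smooth functions $\phi$ with compact support in $(-1,1)$ and with $\phi(-u)=\overline{\phi(u)}$. Fix $\phi\in\Phi$, and let $\check\phi$ be its inverse Fourier transform. Put
\[
\gamma(\zeta)=\frac{e^{-\zeta^2/M}}{\sqrt{\pi M}},\qquad
\chi(\zeta)=\int_\R\phi(v/M)\gamma(\zeta-v)\,dv,\qquad
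f(\zeta)=e^{i\zeta T}\chi(\zeta).
\]
The entire function $\chi$ is the Fourier transform of the real, non-causal low-pass kernel
\[
P(t)=M\check\phi(Mt)\,e^{-Mt^2/4}.
\]
Choose $0<\beta<\sigma<1$ such that $\phi$ is supported in $[-\beta,\beta]$. We will interpolate $f$ at the zeros of a function $B$.

In scheme (I), let $B(\zeta)=\mathcal T_d(\Om/\zeta)$, where $\mathcal T_d$ is the Chebyshev polynomial of degree $d$.

In scheme (II), fix $A$ so large that $\Lambda(A,1)\ge2\sigma\Om/\pi$, and put
\[
L_*=\sigma\min(L,AN),\qquad N_*=\sigma N .
\]
Homogeneity and (\ref{size}) give
\begin{equation}\label{star}
\Lambda(L_*,N_*)\ge\sigma^2TM^2,\qquad cM^2\le L_*\le CM^2 .
\end{equation}
Let $\kappa$ correspond to $(L_*,N_*)$ in (\ref{Lam}), and let $\tau=L_*/2$ and $a=\Om\sqrt{1-\kappa^2}$. With $z_+=\max(z,0)$, define
\begin{equation}\label{mu}
\mu(t)=\frac\tau\pi\int_0^t\Big(\frac{s^2-a^2}{s^2-\Om^2}\Big)_+^{1/2}ds,\qquad t\ge0 .
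\end{equation}
Let $\lambda_j$ be the least solution of $\mu(\lambda_j)=j$, and put
\[
g(\zeta)=e^{\tau\Om J(\kappa)}\prod_{j\ge1}\Big(1-\frac{\zeta^2}{\lambda_j^2}\Big),\qquad
B(\zeta)=e^{-i\tau\zeta}\Big(\frac{1-e^{-i\zeta}}{i\zeta}\Big)^8g(\zeta).
\]

In both schemes, the transfer function of the predictor is
\begin{equation}\label{psi}
\psi(\om)=\frac1{2\pi i}\int_\Gamma f(\zeta)\,\frac{1-B(\om)/B(\zeta)}{\zeta-\om}\,d\zeta .
\end{equation}
Here $\Gamma$ is the positively oriented boundary of the strip $|\Im\zeta|<\eta M$, and $\eta>0$ is a small constant specified in (\ref{eta}).

\begin{theorem}\label{Th2}
For every $\phi\in\Phi$ and large $M$, the function (\ref{psi}) has the following properties.
\begin{itemize}
\item[(i)] In scheme (I), $\psi(\om)=\sum_{k=1}^da_k(i\om)^{-k}$ with real $a_k$. It defines the predictor $\widehat y=\sum_{k=1}^d a_kh_k(x)$.
\item[(ii)] In scheme (II), $\psi$ is the Fourier transform of a real kernel $K\in L_2$ supported in $[0,L_*+8]\subset[0,L]$. It defines the predictor $\widehat y=K*(x+n)$. If $\delta>0$, then $\|K\|_{L_1}\le M^Ce^{\sigma N}$.
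\item[(iii)] For all $x\in\cB_\Om$ and all admissible noises,
\[
\sup_t|\widehat y(t)-(P*x)(t+T)|\le e^{-cM}\|x\|+e^{-cM^2}.
\]
The last term can be omitted if there is no noise.
\end{itemize}
\end{theorem}

\subsection{Predictors for general bounded signals}

Theorem \ref{Th2} does not require an integrable spectrum. Let $\varpi_x$ denote the modulus of continuity of $x$ on $\R$. For an integer $r\ge1$, let
\[
\cW_r=\{x\in\cB_\Om:\|x^{(r)}\|_{L_\infty}\le1\},\qquad
\cK_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}}.
\]
The numbers $\cK_r$ are the Favard constants; for example, $\cK_1=\pi/2$.

\begin{theorem}\label{Th3}
The following holds in both schemes.
\begin{itemize}
\item[(i)] Let $\phi\in\Phi$ be equal to $1$ near $0$. For large $M$, the predictor (\ref{psi}) satisfies
\[
\sup_t|x(t+T)-\widehat y(t)|\le C\varpi_x(1/M)+e^{-cM}(1+\|x\|),\qquad x\in\cB_\Om .
\]
Thus its error tends to zero for every uniformly continuous $x\in\cB_\Om$.
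\item[(ii)] For every integer $r\ge1$, we have $\cE(\cW_r)\sim\cK_rM^{-r}$ as $M\to\infty$.
\end{itemize}
\end{theorem}

Uniform continuity is necessary for the convergence in (i). Indeed, convolutions of a bounded signal with integrable kernels are uniformly continuous, and so are their uniform limits.

\section{On implementation of the predictors}\label{secD}

By (\ref{rem}) below, $\psi=f$ at the zeros of $B$. In scheme (I) with even $d$, the coefficients $a_k$ are therefore the unique solution of the linear system
\[
\sum_{k=1}^da_k(i\om_j)^{-k}=e^{i\om_jT}\chi(\om_j),\qquad
\om_j=\frac{\Om}{\cos\frac{(2j-1)\pi}{2d}},\quad j=1,\dots,d .
\]
The predictors of scheme (II) integrate over a bounded interval even if $L=\infty$. They avoid the integrals over half-lines, which are the difficulty discussed in \cite[Section 4]{D22}.

Corollary \ref{cor} gives the cost of an accuracy $\e\to0$ for $\rho(m)=\min(1,m^{-s})$. The least degree is asymptotic to $(T/\Om)\e^{-2/s}$. The shortest noise-free window is asymptotic to $(4T/\Om^2)\e^{-2/s}$.

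Large kernels cannot be avoided. Suppose that a causal kernel $K$ has noise-free error at most $\e$ on this class. Under noise of level $\delta=\e^2/\max(1,\|K\|_{L_1})$, its error is at most $\e+\e^2$. The corollary with $L=\infty$ then yields
\[
\log\|K\|_{L_1}\ge(1-o(1))\frac{\pi T}{2\Om}\,\e^{-2/s}.
\]
By Theorems \ref{ThM} and \ref{Th2}(ii), this constant is the best possible.

All these statements are asymptotic for fixed $T$ and $\Om$, and we have not optimized $c$ or $C$. We make no claim of optimality for envelopes that violate (\ref{logint}), such as $e^{-m}$.

\section{Proofs}\label{secP}

\subsection*{The potentials}

The upper and the lower bounds use the same harmonic function. In each scheme we define $w\ge0$ on $\R$ such that $w=0$ on $E$ and $\int w=\pi\Lambda$. Its Poisson integral
\[
W(\zeta)=\frac1\pi\int_\R\frac{|\Im\zeta|}{|t-\zeta|^2}\,w(t)\,dt
\]
then satisfies
\begin{equation}\label{W}
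\frac{\Lambda|\Im\zeta|}{(|\zeta|+\Om)^2}\le W(\zeta)\le\frac{\Lambda|\Im\zeta|}{(|\zeta|-\Om)^2},\qquad|\zeta|>\Om .
\end{equation}
We set $W=w$ on $\R$.

In scheme (I), let $w(t)=d\operatorname{arccosh}(\Om/|t|)$ for $|t|<\Om$. Its integral is $\pi d\Om$. We have
\[
W(\zeta)=d\log|u+\sqrt{u^2-1}|,\qquad u=\Om/\zeta,
\]
with the branch for which this is nonnegative. Indeed, the right side is positive and harmonic in each half-plane, has boundary values $w$, vanishes at infinity, and has only a logarithmic singularity at $0$.

In scheme (II) with $L=\infty$, let $w=N$ on $(-\Om,\Om)$.

In scheme (II) with $L<\infty$, take $\kappa$ from (\ref{Lam}), put $\tau=L/2$ and $a=\Om\sqrt{1-\kappa^2}$, and let
\[
w(t)=\tau\int_{\max(|t|,a)}^\Om\Big(\frac{s^2-a^2}{\Om^2-s^2}\Big)^{1/2}ds,\qquad|t|<\Om .
\]
The substitution $s^2=\Om^2(1-\kappa^2\sin^2\alpha)$ gives
\begin{equation}\label{w0}
\max w=w(0)=\tau\Om J(\kappa)=\min(N,L\Om/2)
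\end{equation}
and
\[
\int w=2\tau\int_a^\Om s\Big(\frac{s^2-a^2}{\Om^2-s^2}\Big)^{1/2}ds=\frac{\pi\tau\Om^2\kappa^2}2=\pi\Lambda .
\]

We need another representation in this last case. For $\Im\zeta>0$, let
\[
F(\zeta)=\tau\Big(\frac{\zeta^2-a^2}{\zeta^2-\Om^2}\Big)^{1/2},\quad \Re F>0,\qquad
U(\zeta)=\Im\int_\Om^\zeta F(z)\,dz ,
\]
and extend $U$ continuously to $\C$ by $U(\bar\zeta)=U(\zeta)$. Then $U=w$ on $\R$. Since $F=\tau+O(\zeta^{-2})$, the function $U-\tau|\Im\zeta|$ is bounded, so it equals $W$. On the real line, $\Re F(t)=\pi\mu'(|t|)$, with $\mu$ given by (\ref{mu}). The singularities of $F$ have order $1/2$, and $F$ is real on the imaginary axis. The Schwarz formula therefore reads $F(\zeta)=-i\int_0^\infty2\zeta(t^2-\zeta^2)^{-1}d\mu(t)$. Integrating it, we obtain
\begin{equation}\label{U}
U(\zeta)=\tau|\Im\zeta|+W(\zeta)=w(0)+\int_0^\infty\log\Big|1-\frac{\zeta^2}{t^2}\Big|\,d\mu(t).
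\end{equation}
In particular, $U$ is harmonic off $E\cup[-a,a]$. If $a=0$, it is harmonic off $E$.

\subsection*{The predictors}

In this subsection, $w,W,U,F,\tau,a,\mu$ in scheme (II) refer to the pair $(L_*,N_*)$.

\begin{lemma}\label{lemB}
Fix $\eta>0$. For large $M$,
\begin{equation}\label{B}
|B(\om)|+|B'(\om)|\le M^C\quad(\om\in E),\qquad
|B(\zeta)|\ge|\zeta|^{-C}e^{W(\zeta)}\quad(\zeta\in\Gamma).
\end{equation}
In scheme (II), moreover, $|B|\le M^Ce^{w(0)}$ on $\R$, and $g$ has exponential type at most $\tau$.
\end{lemma}

\noindent\emph{Proof.} In scheme (I), $|B|\le1$ on $E$, and $|B'|\le d^2/\Om$ there by Markov's inequality. Further, $|B|\ge\sinh W\ge\frac14e^W\min(1,W)$, and $W\ge|\zeta|^{-2}$ on $\Gamma$ by (\ref{W}). This gives (\ref{B}).

Consider scheme (II). For non-real $\zeta$, put $Z_1=2+\tau|\zeta|$ and $Z_2=|\zeta|/|\Im\zeta|$. We claim that
\begin{equation}\label{round}
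\big|\log|g(\zeta)|-U(\zeta)\big|\le5\log Z_1+3\log Z_2 .
\end{equation}
By (\ref{U}), the difference equals $\int_0^\infty\ell\,d(\lfloor\mu\rfloor-\mu)$, where $\ell(t)=\log|1-\zeta^2/t^2|$. Both numbers $|t\pm\zeta|$ are at least $t/Z_2$, and one of them is at least $t$. Hence
\[
-\log Z_2\le\ell(t)\le2\log(1+|\zeta|/t).
\]
Let $t_0=1/\tau$, which is less than $\Om$ for large $M$. On $[0,t_0]$ we have $\mu'\le\tau/\pi$ and $\lfloor\mu\rfloor=0$. This interval contributes at most $(2\log Z_1+2+\log Z_2)/\pi$ in absolute value.

On $[t_0,\infty)$ we integrate by parts. The boundary term is at most $(2\log Z_1+\log Z_2)/\pi$, and the remaining integral is at most the variation of $\ell$. Since $|1-\zeta^2s|$ is convex in $s$, the function $\ell$ first decreases and then increases, where either part may be absent. Also, $\ell(\infty)=0$. Its variation on $[t_0,\infty)$ is thus at most $2\log Z_1+2\log Z_2$. Adding the three bounds proves (\ref{round}).

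The zeros of $g$ are real, so $|g(\xi+iy)|$ increases with $|y|$. Together with (\ref{U}) and (\ref{round}), this gives the assertion on the type. On $\Gamma$ we have $|1-e^{-i\zeta}|\ge1/2$, $|e^{-i\tau\zeta}|\ge e^{-\tau|\Im\zeta|}$ and $\tau\le|\zeta|^3$. So (\ref{round}) implies the lower bound in (\ref{B}).

Finally, $|F(\zeta)|\le\tau(1+C|\zeta-\Om|^{-1/2}+C|\zeta+\Om|^{-1/2})$. Hence $U$ changes by at most $C$ along any segment of length at most $2\tau^{-2}$. If $\om\in\R$, $|\zeta-\om|\le\tau^{-2}$ and $\xi=\Re\zeta$, it follows that
\[
|g(\zeta)|\le|g(\xi+i\tau^{-2})|\le M^C(1+|\xi|)^8e^{w(\om)}.
\]
Thus $|B|\le M^Ce^{w(\om)}$ on this disc. Cauchy's estimate for $B'(\om)$ gives the remaining assertions. $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{Th2}.} Fix $\beta<\beta_1<\beta_2<\sigma$, and choose $\eta>0$ such that
\begin{equation}\label{eta}
\beta_1^2+\eta^2<\beta_2^2,\qquad T+\eta<T\sigma^2/\beta_2^2,\qquad T\eta+\eta^2\le(\beta_1-\beta)^2/2 .
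\end{equation}
For $\Re\zeta=Mu$ and $|\Im\zeta|\le\eta M$, the definition of $f$ gives
\[
|f(\zeta)|\le C\sqrt M\exp\big(M[T\eta+\eta^2-(|u|-\beta)_+^2]\big).
\]
If $|u|\ge\beta_1$, the bracket is at most $-(|u|-\beta)^2/2$. If $|u|\le\beta_1$ and $\zeta\in\Gamma$, then $|\zeta|+\Om\le\beta_2M$ for large $M$. In this case (\ref{star}) and (\ref{W}) give $W(\zeta)\ge M\eta T\sigma^2/\beta_2^2$, which exceeds $M(T\eta+\eta^2)$ by $cM$. By Lemma \ref{lemB},
\begin{equation}\label{small}
\int_\Gamma|f(\zeta)/B(\zeta)|\,|d\zeta|\le e^{-cM}.
\end{equation}
Cauchy's formula for $f$ in the strip yields
\begin{equation}\label{rem}
f(\om)-\psi(\om)=B(\om)G(\om),\qquad
G(\om)=\frac1{2\pi i}\int_\Gamma\frac{f(\zeta)\,d\zeta}{B(\zeta)(\zeta-\om)} .
\end{equation}
By (\ref{small}) and Minkowski's inequality, $\|G\|_{W_2^1(\R)}\le e^{-cM}$. Consequently,
\begin{equation}\label{sob}
\|f-\psi\|_{W_2^1(E)}\le e^{-cM}.
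\end{equation}
The substitution $\zeta\mapsto-\bar\zeta$ in (\ref{psi}) shows that $\psi(-\om)=\overline{\psi(\om)}$. The coefficients and the kernel obtained below are therefore real.

For statement (i), note that
\[
\frac{\zeta^{-k}-\om^{-k}}{\zeta-\om}=-\sum_{j=1}^k\zeta^{j-k-1}\om^{-j}.
\]
Thus the fraction in (\ref{psi}) is a linear combination of $\om^{-1},\dots,\om^{-d}$, and so is $\psi$.

For statement (ii), the same fraction is an entire function of $\om$ that belongs to $L_2(\R)$. After multiplication by $e^{i(\tau+4)\om}$, it has type at most $\tau+4$. By the Paley--Wiener theorem, it is the Fourier transform of a function supported in $[0,2\tau+8]$. The integral (\ref{psi}) converges in $L_2(\R)$, so $\psi$ has the same property. For large $M$ we have $2\tau+8=L_*+8\le L$. By (\ref{rem}) and Lemma \ref{lemB},
\[
\|K\|_{L_1}\le\sqrt{L_*+8}\,\big(\|f\|_{L_2}+\|B\|\,\|G\|_{L_2}\big)\le M^Ce^{w(0)},
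\]
and $w(0)\le\sigma N$ by (\ref{w0}).

For statement (iii), observe that $f$ is the transfer function of $x\mapsto(P*x)(\cdot+T)$. Without noise, the estimate follows from (\ref{mult}) and (\ref{sob}). The noise adds at most $\delta\|K\|_{L_1}\le M^Ce^{-(1-\sigma)N}$, and $N\ge cM^2$ by (\ref{size}). $\Box$

\subsection*{Invisible signals}

We return to the potentials of the original parameters $d$ or $(L,N)$. The next lemma says that a wave packet above the critical frequency becomes invisible after an exponentially small correction.

\begin{lemma}\label{lemI}
Let $Q$ be an even function, non-decreasing on $[0,\infty)$, with $Q(\om)\ge\log(1+|\om|)$ and $\int_1^\infty Q(\om)\om^{-2}d\om<\infty$. Fix $\vartheta>1$, and let $Y(\om)=e^{-i\om T}\gamma(\om-\vartheta M)$. For large $M$, there is a function $R$ with $\|e^QR\|_{L_2(\R)}\le e^{-cM}$ such that the signal
\[
x(t)=\Re\int_\R e^{i\om t}(Y+R)\,d\om
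=e^{-M(t-T)^2/4}\cos\big(\vartheta M(t-T)\big)+\Re\int_\R e^{i\om t}R\,d\om
\]
belongs to $\cX_\Om$ and is invisible.
\end{lemma}

\noindent\emph{Proof.} In scheme (I), let $\psi$ be any complex linear combination of $\om^{-1},\dots,\om^{-d}$, and put $S=0$. In scheme (II), let $\psi(\om)=\int e^{-i\om s}d\nu(s)$, where $\nu$ is any finite complex measure on $[0,L]$, or on $[0,\infty)$ if $L=\infty$, and put $S=\delta\|\nu\|_{TV}$. We will show that
\begin{equation}\label{dual}
\Big|\int_E\psi Y\,d\om\Big|\le e^{-cM}\max\big(\|\psi e^{-Q}\|_{L_2(E)},\,S\big),
\end{equation}
uniformly in $\psi$. By homogeneity, we may assume that the maximum equals $1$. Note that $Q(m)=o(m)$, because $Q(m)/m\le\int_m^\infty Q(\om)\om^{-2}d\om$.

\emph{Step 1: a bound in the gap.} Let $V\ge0$ be the bounded harmonic function in $\C\setminus E$ with boundary values $\log^+|\psi|$. We claim that
\begin{equation}\label{gap}
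\log|\psi(t)|\le w(t)+V(t),\qquad0<|t|<\Om .
\end{equation}
In scheme (I), the function $\log|\psi|-W-V$ extends subharmonically to $0$. It is bounded above in $\C\setminus E$ and nonpositive on $E$. The extended maximum principle, which allows the exceptional boundary point $\infty$, gives (\ref{gap}).

In scheme (II), we have $|\psi|\le e^N$ on $\R$, which settles the case $L=\infty$. For $L<\infty$, consider
\[
\log|e^{i\tau\zeta}\psi(\zeta)|-U(\zeta)-V(\zeta).
\]
By (\ref{U}), this function is bounded above by $\log\|\nu\|_{TV}$, and it is nonpositive on $E$. If $a=0$, it is subharmonic off $E$. If $a>0$, it is subharmonic off $E\cup[-a,a]$, and it is nonpositive on $[-a,a]$, where $U=N$ by (\ref{w0}). The same principle gives (\ref{gap}).

The map $\zeta=2\Om z/(1+z^2)$ takes the unit disc conformally onto $\C\setminus E$. The mean value property and Harnack's inequality in the disc give
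\[
V(0)=\frac\Om\pi\int_E\frac{\log^+|\psi(\om)|\,d\om}{|\om|\sqrt{\om^2-\Om^2}},\qquad
V(t)\le\Big(\frac{\Om+|t|}{\Om-|t|}\Big)^{1/2}V(0),\quad|t|<\Om .
\]
We have $\log^+|\psi|\le Q+2|\psi e^{-Q}|^{1/2}$, and the weight in the integral belongs to $L_{4/3}(E)$. H\"older's inequality and the assumption on $Q$ show that $V(0)\le C$. Hence $\int_{-\Om}^\Om V(t)\,dt\le C$.

\emph{Step 2: a bound near the packet.} Put $\e=(\vartheta-1)/3$ and $2b=T-T/(1+\e)^2$. Consider the rectangle
\[
\zeta=\xi-iy,\qquad|\xi-\vartheta M|\le\e M,\quad0<y\le bM .
\]
In the lower half-plane, $\psi$ is analytic and is either bounded or rational. So $\log|\psi(\zeta)|$ does not exceed the Poisson integral of its boundary values. By Step 1 and (\ref{W}), the gap contributes at most
\[
W(\zeta)+1\le(T-2b)y+1,
\]
since $|\zeta|-\Om\ge(1+\e)M$ for large $M$.

On $E$, we use the bound $\log|\psi|\le Q+\frac12\log(1+|\psi e^{-Q}|^2)$. By Jensen's inequality, the second term contributes at most $\frac12\log(1+1/y)$. The Poisson integral of $Q$ is at most
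\[
Q(C_1M)+CM\int_{C_1M}^\infty Q(\om)\om^{-2}d\om=o(M),
\]
where $C_1$ is chosen so that $2|\zeta|\le C_1M$ in the rectangle. Also,
\[
|Y(\zeta)|\le\exp\big(-Ty+y^2/M-(\xi-\vartheta M)^2/M\big),\qquad y^2/M\le by .
\]
Altogether,
\[
|\psi(\zeta)Y(\zeta)|\le(1+1/y)^{1/2}\exp\big(-by-(\xi-\vartheta M)^2/M+o(M)\big).
\]

\emph{Step 3: proof of (\ref{dual}).} Replace the segment $|\om-\vartheta M|\le\e M$ by the other three sides of the rectangle. The exponent above is at most $-b^2M+o(M)$ on the bottom side and at most $-\e^2M+o(M)$ on the vertical sides. The factor $(1+1/y)^{1/2}$ is integrable at $y=0$. So the segment contributes at most $e^{-cM}$.

If $\Delta=|\om-\vartheta M|\ge\e M$, then $|Y(\om)|\le e^{-\e\Delta}$ and $Q(\om)=o(\Delta)$. Therefore
\begin{equation}\label{tail}
\|e^QY\|_{L_2(\{|\om-\vartheta M|\ge\e M\})}\le e^{-cM}.
\end{equation}
The Cauchy--Schwarz inequality bounds the rest of the integral, and (\ref{dual}) follows.

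\emph{Step 4: the correction.} With $c$ from (\ref{dual}), consider all functions $R$ on $E$ such that $\|e^QR\|_{L_2(E)}\le e^{-cM}$. They form a ball in a Hilbert space that embeds continuously in $L_1(E)$. In scheme (II), the functions
\[
s\mapsto\int_Ee^{-i\om s}(Y+R)\,d\om
\]
thus form a weakly compact convex subset of $C[0,L]$, or of $C_0[0,\infty)$ if $L=\infty$. Suppose that this set misses the closed ball of radius $\delta$ about zero. By the separation theorem, there is a measure $\nu$ with $\Re\int_E\psi(Y+R)\,d\om>S$ for all these $R$. Minimizing over $R$, we get
\[
\Re\int_E\psi Y\,d\om>S+e^{-cM}\|\psi e^{-Q}\|_{L_2(E)},
\]
which contradicts (\ref{dual}). Hence, for some $R$, the function above is bounded by $\delta$.

In scheme (I), the same argument in $\C^d$ gives $R$ with $\int_E\om^{-k}(Y+R)\,d\om=0$ for $k=1,\dots,d$.

In both schemes, put $R=-Y$ on $(-\Om,\Om)$. By (\ref{tail}), the required bound on $R$ holds with a smaller $c$. Taking the real part preserves the gap and the invisibility. $\Box$

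\subsection*{The minimax errors}

\noindent\emph{Proof of Theorem \ref{ThM}.} By (\ref{logint}) and monotonicity, $|\log\rho(m)|=o(m)$.

For the upper bound, take $\phi\in\Phi$ with $0\le\phi\le1$ and with $\phi=1$ on a neighbourhood of $[-\theta,\theta]$. Then $0\le\chi\le1$ on $\R$, and $1-\chi\le e^{-cM}$ on $[-\theta M,\theta M]$. For $x\in\cU_\rho$, we have $\|x\|\le1$ and
\[
\|x-P*x\|\le\frac1{2\pi}\int(1-\chi)|X|\,d\om\le\rho(\theta M)+e^{-cM}.
\]
By Theorem \ref{Th2}, the prediction error is at most $\rho(\theta M)+3e^{-cM}$. Since $\rho(\theta M)=e^{-o(M)}$, the upper bound follows with a smaller $c$.

For the lower bound, apply Lemma \ref{lemI} with $1<\vartheta<1/\theta$ and $Q(\om)=\log(1+|\om|)-\log\rho(|\om|)$. For all $m\ge0$, the Cauchy--Schwarz inequality gives
\[
\int_{|\om|\ge m}|R|\,d\om\le2e^{-cM}\rho(m).
\]
If $m\le M/\theta$, then $\int|Y|\,d\om=1\le\rho(m)/\rho(M/\theta)$. If $m>M/\theta$ and $M$ is large, then
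\[
\int_{|\om|\ge m}|Y|\,d\om\le e^{-(m-\vartheta M)^2/M}\le e^{-(1-\theta\vartheta)^2m}\le\rho(m).
\]
Thus the invisible signal $x$ of the lemma satisfies
\[
\frac1{2\pi}\int_{|\om|\ge m}|X|\,d\om\le(1+2e^{-cM})\frac{\rho(m)}{\rho(M/\theta)}\quad(m\ge0),\qquad x(T)\ge1-2e^{-cM}.
\]
Multiplying $x$ by $\rho(M/\theta)/(1+2e^{-cM})\le1$, we obtain an invisible element of $\cU_\rho$. Formula (\ref{inv}) gives the lower bound. $\Box$

\medskip
\noindent\emph{Proof of Theorem \ref{Th3}.} We have
\[
|x(t-s)-x(t)|\le(1+M|s|)\varpi_x(1/M),\qquad\int(1+M|s|)|P(s)|\,ds\le C,
\]
and $|1-\int P|=|1-\chi(0)|\le e^{-cM}$. Hence $\|x-P*x\|\le C\varpi_x(1/M)+e^{-cM}\|x\|$. Statement (i) follows from Theorem \ref{Th2}.

For statement (ii), we use the Bohr--Favard inequality \cite{H}: if a bounded real function $v$ has no spectrum in $(-b,b)$, then $\|v\|\le\cK_rb^{-r}\|v^{(r)}\|_{L_\infty}$. In particular, the class $\cW_r$ is bounded, and (\ref{inv}) applies to it.

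We begin with the upper bound. Take any sequence of schemes with $M\to\infty$ and any invisible signals $x_M\in\cW_r$. Put $v_M(s)=M^rx_M(T-s/M)$, so that $|v_M^{(r)}|\le1$. The predictors of Theorem \ref{Th2} vanish on zero data. Therefore $(P*x_M)(T)=O(e^{-cM})$, and
\begin{equation}\label{weak}
\int\check\phi(s)e^{-s^2/(4M)}v_M(s)\,ds\to0\qquad\text{for every }\phi\in\Phi .
\end{equation}
Fix $\phi_0\in\Phi$ equal to $1$ near $0$, and let $p=\check\phi_0$. The derivative $p^{(j)}$ corresponds to $(iu)^j\phi_0(u)\in\Phi$, and $\int p^{(j)}q=(-1)^jq^{(j)}(0)$ for every polynomial $q$.

Let $q_M$ be the Taylor polynomial of $v_M$ at $0$ of degree $r-1$. Since $|v_M-q_M|\le|s|^r$, relation (\ref{weak}) shows that the numbers
\[
\int p^{(j)}(s)e^{-s^2/(4M)}q_M(s)\,ds,\qquad 0\le j<r,
\]
are bounded. They are obtained from the coefficients of $q_M$ by matrices that converge to an invertible diagonal matrix. So these coefficients are bounded too.

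It follows that $|v_M(s)|\le C(1+|s|^r)$ and that the $v_M$ are locally equicontinuous. Let $v$ be any locally uniform limit of a subsequence. Then $|v^{(r)}|\le1$, and $v$ has no spectrum in $(-1,1)$ by (\ref{weak}). Hence $v=v-p*v$, which is bounded by Taylor's formula. The Bohr--Favard inequality gives $|v(0)|\le\cK_r$. By (\ref{inv}), we conclude that $\limsup M^r\cE(\cW_r)\le\cK_r$.

For the lower bound, fix $\e>0$ and $\vartheta>1$. The Euler spline
\[
\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}}\cos\big((2j+1)s\big)
\]
equals $\cK_r$ at $0$, and its $r$-th derivative is $\pm1$ almost everywhere. A suitable Fejér mean of it is a finite sum $v(s)=\sum_jb_j\cos((2j+1)s)$ with $\|v^{(r)}\|\le1$ and $v(0)\ge\cK_r-\e$.

Apply Lemma \ref{lemI} with $Q(\om)=(r+1)\log(1+|\om|)$ to each of the finitely many numbers $(2j+1)\vartheta$. Adding the resulting signals with the coefficients $b_j$, we obtain
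\[
z(t)=e^{-M(t-T)^2/4}\,v\big(\vartheta M(t-T)\big)+z_1(t),\qquad\|z_1\|+\|z_1^{(r)}\|\le e^{-cM}.
\]
The $k$-th derivative of the Gaussian factor is $O(M^{k/2})$. By the Leibniz rule, $\|z^{(r)}\|\le(1+\e)(\vartheta M)^r$ for large $M$. Hence $z/((1+\e)(\vartheta M)^r)$ belongs to $\cW_r$, and it is invisible once $(\vartheta M)^r\ge\sum_j|b_j|$. By (\ref{inv}),
\[
\liminf_{M\to\infty}M^r\cE(\cW_r)\ge\frac{\cK_r-\e}{(1+\e)\vartheta^r}.
\]
Letting $\e\downarrow0$ and $\vartheta\downarrow1$ proves statement (ii). $\Box$

\end{document}
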